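# Estimating Heterogeneous Effects Under Planar and Spherical Subgroup Boundaries: A Statistical Query Separation for Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Subgroup analysis often assumes a separate linear regression in each of several latent subgroups. Latent supervised clustering aims to estimate these regressions efficiently without a model for the subgroup boundaries. We study how far this aim can be achieved with $p$ standard Gaussian covariates, bounded coefficients, and Gaussian noise of known variance. The numbers of subgroups and boundaries, the smallest subgroup probability, and the target accuracy are held fixed.

For every $m$, we construct a population with $O(m^3)$ subgroups, bounded by planes and concentric spheres in three linear indices. At any fixed positive noise level, statistical query algorithms with polynomially many queries need an effective sample size of order at least $(p/\log p)^{(m+1)/2}$ to estimate its coefficients. Exhaustive search needs only $O(p)$ observations.

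The spheres cannot be removed. If all boundaries are hyperplanes, a polynomial-time algorithm estimates every coefficient vector from $O(p)$ observations, even when the regression function is discontinuous and the subgroups are nonconvex.

**KEYWORDS:** Iterated integrals; Latent supervised clustering; Piecewise linear regression; Spherical designs; Statistical queries; Subpopulation identification

## 1. Introduction

A treatment can act through different mechanisms in different patients. A common model in precision medicine therefore divides the covariate space into latent subgroups and gives each its own linear regression. The subgroup boundaries are seldom known, so it matters how much must be assumed about them before the regressions can be estimated.

Wei and Kosorok (2013) and Shen and He (2015) let a linear combination of covariates govern membership. Chen et al. (2021) proposed latent supervised clustering (LSC), a convex fusion method intended to need no boundary model. Their first four simulations have planar boundaries, and their fifth and seventh have circular ones. They report that all the methods compared have difficulty on the seventh, where five subgroups are separated by concentric circles. This leads us to ask whether curved boundaries can be an obstacle in themselves, even when their parametric form is known.

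Existing theory leaves this question open. When membership is independent of the covariates, nearly linear sample size suffices for a fixed number of separated, noiseless regressions (Li and Liang 2018). For outcomes that depend on a few Gaussian indices, the computational sample size is governed by the first informative moment of the covariates given the outcome (Damian et al. 2024; Damian, Lee, and Bruna 2025; Diakonikolas et al. 2025). Second moments suffice for continuous piecewise linear functions such as ReLU networks (Chen, Klivans, and Meka 2022; Damian, Lee, and Bruna 2025), but subgroup models are usually discontinuous.

The known hard examples are of other kinds. Damian et al. (2024) hide a direction from any number of moments using nonlinear links. Gaussian parity hides the boundaries, but its coefficients are visible in the outcome distribution. Periodic links (Song, Zadik, and Bruna 2021) use a number of oscillations that grows with $p$. Lower bounds for list-decodable regression (Diakonikolas et al. 2021) use outliers that need not follow any of finitely many regressions.

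This article makes two contributions. First, we show that spheres and planes can hide all nonzero slopes from any prescribed number of moments, with a number of subgroups that does not grow with $p$. This gives statistical query and low-degree lower bounds with arbitrarily large exponents. Membership is deterministic, and everything is known except three directions. Second, we show that no finite arrangement of hyperplanes can hide the slopes even from second moments. This yields an algorithm with linear sample size, and it removes the continuity assumption from the results above as far as the coefficients are concerned. Two is therefore the smallest boundary degree at which the statistical query exponent is unbounded.

Section 2 describes the model. Section 3 gives the example and the lower bounds, Section 4 treats planar boundaries, and Section 5 discusses limitations. All proofs are in the supplementary materials at the end.

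## 2. Methodology

We observe $n$ independent copies of $(x,y)$, where

$$y=f(x)+\varepsilon,\qquad f(x)=a_k+b_k^Tx\quad\text{for }x\in\mathcal S_k. \tag{1}$$

Here $\mathcal S_1,\dots,\mathcal S_K$ is a measurable partition of $\mathbb R^p$. The covariate $x\sim N(0,I_p)$ is independent of $\varepsilon\sim N(0,\sigma^2)$, and $\sigma\in[0,1]$ is known. With $\beta_k=(a_k,b_k)$, we assume that $\|\beta_k\|\le1$ and $P(x\in\mathcal S_k)\ge\alpha>0$ for all $k$. A homogeneous effect, as in Chen et al. (2021), is absorbed into the $b_k$. Norms are Euclidean for vectors and spectral for matrices. We write $\phi$ for the univariate standard normal density and $\gamma_d$ for standard Gaussian measure on $\mathbb R^d$.

The partition has *$N$ boundaries of degree $s$* if, outside a null set, membership is a function of the signs of $N$ nonzero polynomials of degree at most $s$. Boundaries of degree one are called *planar*. A list of $K$ vectors is *$\delta$-accurate* if each $\beta_k$ is within distance $\delta$ of a member of the list.

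Our lower bounds concern two standard classes of procedures. A *statistical query* (SQ) algorithm adaptively submits functions $h(x,y)\in[0,1]$. The oracle $\mathrm{VSTAT}(n)$ returns $\mu=Eh$ up to an error of at most

$$\max\left\{1/n,\ \sqrt{\mu(1-\mu)/n}\right\},$$

so $n$ is an effective sample size (Feldman et al. 2017). A *degree-$D$ statistic* is a polynomial of total degree at most $D$ in $x_1,\dots,x_n$, whose coefficients may be arbitrary functions of the outcomes. See Kunisky, Wein, and Bandeira (2019) for background on the low-degree method.

## 3. Lower Bounds for Spherical Boundaries

### 3.1. Construction

**Example 1.** *Caps in concentric shells.* Let $v_1,\dots,v_M$ be unit vectors in $\mathbb R^3$. Choose $\kappa\in(0,1)$ so that the caps $\{\omega\in S^2:v_j^T\omega>1-2\kappa\}$ are disjoint. For $l=1,\dots,L$, choose disjoint intervals $(r_l,r_l')$ and widths $h_l$ with

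$$0<r_l<r_l'\le(1+\kappa)r_l,\qquad 0<h_l\le\kappa r_l. \tag{2}$$

Define the *responder subgroups*

$$\mathcal S_{lj}=\{z\in\mathbb R^3:\ r_l<\|z\|<r_l',\ \ r_l-h_l<v_j^Tz<r_l\}.$$

They are disjoint, because $v_j^Tz/\|z\|>(1-\kappa)/(1+\kappa)>1-2\kappa$ on $\mathcal S_{lj}$. The remaining points form one subgroup of nonresponders. Put

$$F(z)=\begin{cases}\lambda(r_l-v_j^Tz)/h_l,& z\in\mathcal S_{lj},\\ 0,&\text{otherwise},\end{cases} \tag{3}$$

where $\lambda\in(0,1]$ is small enough that all coefficient vectors have norm at most one. Then $0\le F\le1$.

For a $p\times3$ matrix $U$ with orthonormal columns, $f(x)=F(U^Tx)$ is an instance of (1). It has $K=LM+1$ subgroups with distinct coefficient vectors, and $\alpha$ does not depend on $p$. Its boundaries are $2L$ spheres and at most $2LM$ planes in the indices $U^Tx$.

**Theorem 3.1.** There are absolute constants $C_0,c_0>0$ with the following property. For every integer $m\ge2$, the parameters of Example 1 can be chosen so that, for $z\sim N(0,I_3)$,

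$$E\{q(z)\mid F(z)\}=Eq(z)\quad\text{a.s. for every polynomial }q\text{ of degree at most }m. \tag{4}$$

In addition, either one of the following can be required.

(a) $K\le C_0m^3$, and at most $m+2$ spheres are used.

(b) The responders have total probability at least $c_0$.

The construction rests on Archimedes' theorem that the height of a uniform point on $S^2$ is uniform. Within a responder subgroup, the outcome is therefore independent of the radius. A spherical design then matches the angular moments, and the widths $h_l$ match the radial ones.

Two devices are borrowed. Starting from a Gauss rule and giving the unused mass a constant outcome follows Damian et al. (2024). Spherical designs appear in the SQ lower bounds of Diakonikolas, Kane, and Sun (2023).

### 3.2. Consequences for Computation

Let $p\ge3$ and $p_0=\lfloor p/3\rfloor$. Draw $u$ uniformly from $\{\pm p_0^{-1/2}\}^{p_0}$, and let $U_u$ be $I_3\otimes u$, padded with zero rows. Let $P_u$ be the law of $(x,y)$ when $f(x)=F(U_u^Tx)$. Let $P_0$ be the product of its $x$ and $y$ marginals, which does not depend on $u$.

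**Theorem 3.2.** Let $F$ be as in Theorem 3.1, let $0<\sigma\le1$, and let $\delta$ be half the smallest norm of a responder slope.

(i) Consider a possibly randomized SQ algorithm that knows $F$, makes at most $T$ queries to $\mathrm{VSTAT}(n)$, and returns $K$ vectors. There is a valid oracle for which the probability, averaged over $u$, that any returned vector is within $\delta$ of any responder coefficient vector is at most

$$\frac{8Tn}{\sigma}\exp\left\{-\frac{p_0}{2}\Big(\frac{\sigma}{4n}\Big)^{2/(m+1)}\right\}+K^2e^{-p_0/8}. \tag{5}$$

(ii) Let $E_1$ denote expectation over $u$ and a sample of size $n$ from $P_u$. Every degree-$D$ statistic $\Psi$ with finite variance under $P_0^{\otimes n}$ satisfies

$$(E_1\Psi-E_0\Psi)^2\le \mathrm{var}_0(\Psi)\left[\exp\left\{\frac n\sigma\Big(\frac D{p_0}\Big)^{(m+1)/2}\right\}-1\right]. \tag{6}$$

Fix $m$ and $\sigma$, and let $p$ grow. By (5), a $\delta$-accurate list obtained with probability $1/2$ from polynomially many queries requires $n\ge c(p/\log p)^{(m+1)/2}$. If $n\le p^{(m+1)/2-\epsilon}$, it requires $\exp(cp^{2\epsilon/(m+1)})$ queries. Under choice (a), the exponent of $p$ is at least a constant times $K^{1/3}$.

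By (6), when $n=o\{(p/D)^{(m+1)/2}\}$, no degree-$D$ statistic separates this population from one in which the outcome is independent of the covariates.

## 4. Algorithms for Planar Boundaries

### 4.1. Second Moments Cannot Be Matched

Polyhedra can approximate Example 1 arbitrarily well. The next theorem shows that they never reproduce (4), even for the single polynomial $\|z\|^2$.

**Theorem 4.1.** Let $F:\mathbb R^r\to\mathbb R$ be affine on each open cell of a finite hyperplane arrangement, with no continuity assumed. Let $z\sim N(0,I_r)$. If

$$E\big[(r-\|z\|^2)\,I\{F(z)\le y\}\big]=0\quad\text{for all }y\in\mathbb R, \tag{7}$$

then $F$ is constant on every cell.

Examining extreme outcomes cannot prove this, because a discontinuous $F$ may be bounded. We instead express Gaussian measures of polyhedra as iterated integrals and show that the cancellation required by (7) is algebraically impossible.

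### 4.2. Algorithmic Design and Sample Size

For a function $\psi(x,y)$ with $|\psi|\le1$, define

$$G_\psi=E\{\psi(x,y)(xx^T-I_p)\}.$$

With $\tilde x=(1,x)$, define for a list $\theta=(\theta_1,\dots,\theta_K)$

$$R(\theta)=E\prod_{l=1}^K\{f(x)-\theta_l^T\tilde x\}^2=E\,\mathrm{Re}\prod_{l=1}^K(y+\mathrm i\varepsilon'-\theta_l^T\tilde x)^2, \tag{8}$$

where $\varepsilon'\sim N(0,\sigma^2)$ is simulated independently. The two expressions agree because $E(\varepsilon+\mathrm i\varepsilon')^j=0$ for $j\ge1$. The product criterion comes from Vidal, Ma, and Sastry (2005), and the noise correction from Stefanski (1989).

Algorithm 1 grows a subspace in the manner of Chen, Klivans, and Meka (2022), Damian, Lee, and Bruna (2025), and Diakonikolas et al. (2025). The new ingredient is Theorem 4.1, which guarantees progress. The constants $\eta$ and $\tau$ are supplied by Lemmas S3 and S4 and depend only on $K,N,\alpha,\delta$.

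**Algorithm 1** (Subspace growth and search)

1. Set $V=\{0\}$ and $t_{\max}=\lfloor2(K+N)/\tau\rfloor+1$. Split the sample into $t_{\max}+1$ equal batches.
2. For $t=1,\dots,t_{\max}$:
   - Step 1: Take a minimal $\tau/\sqrt{2K+4}$-net of $\{(\omega,\xi):|\omega|\le1,\ \xi\in V,\ \|\xi\|\le1\}$.
   - Step 2: At each net point, for $\psi=\cos(\omega y+\xi^Tx)$ and $\psi=\sin(\omega y+\xi^Tx)$, estimate $G_\psi$ by its average $\hat G_\psi$ over batch $t$.
   - Step 3: Add to $V$ the eigenvectors of each $\hat G_\psi$ whose eigenvalues have absolute value at least $2\tau$, keeping at most $2/\tau^2$ per matrix.
3. On the last batch, estimate (8) by a median of means for every list drawn from an $\eta$-net of the unit ball of $\mathbb R\times V$. Return a minimizer.

**Theorem 4.2.** Assume model (1), and let $\delta>0$.

(i) Suppose that the partition has $N$ planar boundaries. There is $C=C(K,N,\alpha,\delta)$ such that, for $n\ge Cp$, Algorithm 1 is $\delta$-accurate with probability at least $0.9$. It uses at most $Cnp^2$ arithmetic operations and $C$ eigendecompositions of $p\times p$ matrices.

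(ii) For any measurable partition, the final search alone, with $V=\mathbb R^p$, is $\delta$-accurate with probability at least $0.9$ when $n\ge C(K,\alpha,\delta)p$. Its running time is exponential in $p$.

Part (ii) applies to Example 1, so the obstacle in Theorem 3.2 is computational.

**Remark 1.** The separation also holds within the SQ model. The proof of (i) only needs each $G_\psi$ to spectral accuracy $\tau$ and each $R(\theta)$ to constant accuracy. Clipping an entry of $\psi\,(xx^T-I_p)$ at $\pm C\log p$ changes its mean by at most $\tau/(2p)$, and entrywise accuracy $\tau/p$ suffices. The variable in (8), averaged over $\varepsilon'$, has bounded variance and can be clipped at a constant. Thus $O(p^2)$ queries to $\mathrm{VSTAT}(Cp^2\log^2p)$ suffice for planar boundaries, for all fixed $K$ and $N$. By Theorem 3.2, no fixed exponent suffices for boundaries of degree two.

**Remark 2.** Part (i) covers every partition into $K$ convex subgroups. Separating each pair by a hyperplane gives $N\le K(K-1)/2$ planar boundaries.

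## 5. Discussion

Under Gaussian covariates, efficient estimation without knowledge of the boundaries is possible for all polyhedral subgroups of fixed complexity. In the SQ model, no guarantee with a fixed exponent extends to quadratic boundaries, and supplying their exact shape does not help.

The results have limits. Theorem 3.2 concerns two classes of procedures, and we do not claim that LSC belongs to either. Nor does it explain the simulations of Chen et al. (2021), which use uniform covariates in fixed dimension. Theorem 4.2 estimates the coefficients only, since planar boundaries themselves can be as hard to learn as Gaussian parity. Its constant comes from a compactness argument and is not explicit, so Algorithm 1 is not a practical proposal. We do not know whether the growth rate $K^{1/3}$ is optimal for quadratic boundaries.

## Supplementary Materials

### S1. Proof of Theorem 3.1

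We use the following theorem of Bondarenko, Radchenko, and Viazovska (2015). There are absolute constants $C_1$ and $c_1\in(0,1]$ such that, for every $m$ and every $M>C_1m^2$, there exist $v_1,\dots,v_M\in S^2$ with two properties:

- Their pairwise distances are at least $c_1/\sqrt M$.
- Their average of any polynomial of degree at most $m$ equals its average over $S^2$.

Take these points and $\kappa=c_1^2/(16M)$. The caps in Example 1 are then the sets $\|\omega-v_j\|<c_1/(2\sqrt M)$, so they are disjoint.

*Reduction to radial equations.* Let $\rho=\|z\|$, let $t=v_j^Tz$, and let $\vartheta$ be the angle around $v_j$. On $|t|<\rho$,

$$d\gamma_3=\rho\,\phi(\rho)\,d\rho\,dt\,\frac{d\vartheta}{2\pi}.$$

Let $\deg q\le m$, and let $\bar q(\rho)$ be the mean of $q$ on the sphere of radius $\rho$. It is a polynomial in $\rho^2$ of degree at most $m_0=\lfloor m/2\rfloor$.

By the Funk–Hecke formula, the mean of a spherical harmonic $Y$ over the circle $\{\omega:v^T\omega=t/\rho\}$ is a multiple of $Y(v)$, with a multiplier that does not depend on $v$. The design annihilates harmonics of degrees $1,\dots,m$. Hence the means of $q$ over the $M$ circles $\{\|z\|=\rho,\ v_j^Tz=t\}$ sum to $M\bar q(\rho)$, whatever the value of $t$.

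On $\mathcal S_{lj}$, the pair $(\rho,t)$ ranges over a full rectangle. Substituting $s=(r_l-t)/h_l$ gives, for bounded measurable $g$,

$$E[q(z)g(F)I\{F\ne0\}]=\int_0^1g(\lambda s)\,ds\ \cdot M\sum_lh_l\int_{r_l}^{r_l'}\bar q(\rho)\rho\phi(\rho)\,d\rho. \tag{9}$$

Suppose that, for some $\pi_1>0$,

$$M\sum_lh_l\int_{r_l}^{r_l'}\rho^{2i+1}\phi(\rho)\,d\rho=\pi_1E\|z\|^{2i},\qquad i=0,\dots,m_0. \tag{10}$$

Then (9) equals $\pi_1Eq(z)\int_0^1g(\lambda s)ds$. Taking $g=1$ shows that $P(F\neq0)=\pi_1$ and $E[q(z)I\{F=0\}]=(1-\pi_1)Eq(z)$. Therefore $E\{q(z)g(F)\}=Eq(z)\,Eg(F)$ for all $g$, which is (4). It remains to solve (10) subject to (2).

*Choice (a).* Take $M=\lfloor C_1m^2\rfloor+1$ and $L=m_0+1$. Let $r_l^2>0$ and $w_l>0$ be the nodes and weights of the $L$-point Gauss rule for the law of $\|z\|^2$. Put $r_l'=r_l+s$.

As $s\downarrow0$, the square matrix with entries $s^{-1}\int_{r_l}^{r_l'}\rho^{2i+1}\phi$ tends to the nonsingular matrix with entries $r_l^{2i+1}\phi(r_l)$. With right side $E\|z\|^{2i}$, the limiting system has the positive solution $w_l/\{r_l\phi(r_l)\}$. So for small $s$ the shells are disjoint and satisfy (2), and (10) has a positive solution proportional to $\pi_1$. A small $\pi_1$ gives $h_l\le\kappa r_l$. Finally, $K=LM+1\le C_0m^3$ and $2L\le m+2$.

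*Choice (b).* Start at $r_1=\kappa$, and take $r_{l+1}=r_l'=(1+\kappa)r_l$ until $[\kappa,1/\kappa]$ is covered. Put

$$\pi_1=\frac{M\kappa}4=\frac{c_1^2}{64},\qquad h_l=\frac{\kappa r_lw_l}2,\qquad w_l=1+\sum_{j=0}^{m_0}e_jI\{j+1\le r_l<j+2\}.$$

Since $\|z\|$ has density $2\rho^2\phi(\rho)$, the equations (10) become

$$\sum_lw_lr_l\int_{r_l}^{r_l'}\rho^{2i+1}\phi=\int_0^\infty\rho^{2i+2}\phi,\qquad i=0,\dots,m_0.$$

This is a square linear system in the unknowns $e_j$. As $M\to\infty$, its right side tends to zero and its matrix tends to $(\int_{j+1}^{j+2}\rho^{2i+2}\phi)_{i,j}$. That matrix is nonsingular, because a nonzero polynomial of degree at most $m_0$ in $\rho^2$ cannot have a root in each of $m_0+1$ disjoint positive intervals. Hence $e_j\to0$, and for large $M$ we have $0<w_l<2$. This gives (2), with $c_0=c_1^2/64$. ∎

### S2. Proof of Theorem 3.2

The passage from matched moments to lower bounds follows Feldman et al. (2017) and Diakonikolas, Kane, and Stewart (2017). We give it in full.

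Let $\phi_\sigma$ be the noise density, and put $\Lambda(z,y)=\phi_\sigma\{y-F(z)\}/E_z\phi_\sigma\{y-F(z)\}$. Then $\Lambda^u=dP_u/dP_0=\Lambda(U_u^Tx,y)$. Since $0\le F\le1$,

$$E_0(\Lambda^u)^2\le\int\sup_{0\le s\le1}\phi_\sigma(y-s)\,dy\le1+1/\sigma.$$

Let $\Lambda_j$ be the degree-$j$ Hermite component of $\Lambda$ in $z$, and put $\chi_j=E_0\Lambda_j^2$. We have $\Lambda_0=1$, and (4) gives $\Lambda_1=\dots=\Lambda_m=0$. Since $U_u^TU_{u'}=(u^Tu')I_3$, Mehler's formula gives

$$E_0\{(\Lambda^u-1)(\Lambda^{u'}-1)\}=\sum_{j>m}\chi_j(u^Tu')^j,\qquad\sum_{j>m}\chi_j\le1/\sigma. \tag{11}$$

*Part (i).* Fix a query $h$, with means $\mu_u$ and $\mu_0$, and put $\Delta_u=|\mu_u-\mu_0|$. Let $\mathcal B$ be the set of $u$ for which $\mu_0$ is not a valid answer, and suppose that it is nonempty. For $u\in\mathcal B$,

$$\mathrm{var}_0(h)\le\mu_0(1-\mu_0)\le\mu_u(1-\mu_u)+\Delta_u<2n\Delta_u^2.$$

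Write $\Delta_u=\pm E_0\{(h-\mu_0)(\Lambda^u-1)\}$ and average over $u\in\mathcal B$. The Cauchy–Schwarz inequality and (11) give the first inequality below, for independent $u,u'$. Hoeffding's inequality gives the second, for any $s>0$:

$$\frac\sigma{2n}\le E\big(|u^Tu'|^{m+1}\mid u,u'\in\mathcal B\big)\le s^{m+1}+\frac{2e^{-p_0s^2/2}}{P(\mathcal B)}.$$

Taking $s^{m+1}=\sigma/(4n)$ yields $P(\mathcal B)\le(8n/\sigma)e^{-p_0s^2/2}$.

Let the oracle answer $\mu_0$ whenever that is valid, and $\mu_u$ otherwise. Condition on the algorithm's internal randomness. Its run on the answers $\mu_0$ defines at most $T$ queries and one output list, none of which depends on $u$. The actual run agrees with this one, except with probability at most the first term of (5).

Suppose that a listed slope is within $\delta$ of $U_ub$, where $b$ is a responder slope of $F$. Since $\delta\le\|b\|/2$, the listed slope is nonzero, and its direction $e$ satisfies $e^TU_ub/\|b\|\ge1/2$. The left side equals $u^Te'$ for a fixed $e'$ with $\|e'\|\le1$, so this event has probability at most $e^{-p_0/8}$. A union bound over at most $K^2$ pairs gives (5).

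*Part (ii).* Expand $E_u\prod_{i\le n}\Lambda^u(x_i,y_i)-1$ into Hermite components. Those of total degree above $D$ are orthogonal to $\Psi$. The sum of the others has squared norm

$$\sum_{0<j_1+\dots+j_n\le D}\chi_{j_1}\cdots\chi_{j_n}E(u^Tu')^{j_1+\dots+j_n}.$$

A nonzero term with $s$ positive indices has total degree at least $(m+1)s$, so $(m+1)s\le D$. Khintchine's inequality gives $E|u^Tu'|^k\le(k/p_0)^{k/2}$ for $k\ge2$. Since $|u^Tu'|\le1$, the sum is at most

$$\sum_{s\ge1}\binom ns\sigma^{-s}(D/p_0)^{(m+1)s/2}.$$

The bound $\binom ns\le n^s/s!$ and the Cauchy–Schwarz inequality give (6). ∎

### S3. Proof of Theorem 4.1

Let $\mathcal E$ be the ring of finite sums $\sum_jq_j(y)e^{Q_j(y)}$. Here the $q_j$ are real polynomials, and the $Q_j$ are distinct real polynomials of degree at most two with $Q_j(0)=0$. Let $\mathcal G\subset\mathcal E$ be the real span of the functions $e^Q$ with $\deg Q=2$. We need two facts.

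**(E1)** From any such sum with some $q_j\neq0$, the constant function 1 can be obtained by differentiation, multiplication by elements of $\mathcal E$, and addition.

Indeed, $d/dy-Q_i'$ maps $qe^{Q_j}$ to $\{q'+(Q_j-Q_i)'q\}e^{Q_j}$. Repeated application removes the $i$th term and removes no other nonzero term. We can thus reduce to one term $qe^Q$, multiply by $e^{-Q}$, and differentiate down to a nonzero constant. In particular, the representation of an element of $\mathcal E$ is unique on every open interval.

**(E2)** If $g\in\mathcal E$ and $g'\in\mathcal G$, then $g$ is constant.

By uniqueness we may argue term by term. If $\deg Q=2$, then $q'+Q'q$ must be constant, which forces $q=0$. If $\deg Q=1$, it must vanish, which again forces $q=0$. If $Q=0$, then $q'=0$.

For an open interval $J$, let $\mathcal I_0(J)$ be the constants. Let $\mathcal I_d(J)$ consist of the functions whose derivative is a finite sum of products $gW$, with $g\in\mathcal G$ and $W\in\mathcal I_{d-1}(J)$. These are increasing vector spaces, and we write $\mathcal I(J)$ for their union. The next lemma adapts a classical independence argument for iterated integrals (Chen 1977; Deneufchâtel et al. 2011).

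**Lemma S1.** Let $e_1,\dots,e_s\in\mathcal E$ be linearly independent over $\mathbb R$, and let $W_1,\dots,W_s\in\mathcal I(J)$. If $\sum_je_jW_j=0$ on $J$, then every $W_j$ is zero.

*Proof.* Adjoin to the $W_j$ the lower-level functions that appear in their derivatives, and repeat down to level zero. Order this finite family by level, and delete each member that is a real linear combination of its predecessors. We obtain functions $w_1,w_2,\dots$, linearly independent over $\mathbb R$, whose span contains the $W_j$ and which satisfy

$$w_i'=\sum_{j<i}g_{ij}w_j,\qquad g_{ij}\in\mathcal G.$$

We claim that they are independent over $\mathcal E$. Otherwise, take the smallest $k$ admitting a relation $\sum_{i\le k}c_iw_i=0$ with $c_i\in\mathcal E$ and $c_k\ne0$. Differentiating such a relation gives another, with last coefficient $c_k'$. By (E1), we may therefore assume that $c_k=1$.

Differentiate once more. The coefficient of $w_k$ vanishes, so by minimality all coefficients vanish:

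$$c_j'=-\sum_{i=j+1}^kc_ig_{ij},\qquad j<k.$$

If $c_{j+1},\dots,c_k$ are constant, then $c_j'\in\mathcal G$, and $c_j$ is constant by (E2). By downward induction all $c_i$ are constant. This contradicts independence over $\mathbb R$ and proves the claim.

Now write $W_j=\sum_ia_{ji}w_i$ with real $a_{ji}$. The claim gives $\sum_ja_{ji}e_j=0$ for each $i$, so all $a_{ji}$ vanish. ∎

A *moving polyhedron* in $\mathbb R^d$ is a set $P(y)$ defined by finitely many weak or strict inequalities $\nu_i^Tz\le h_i(y)$. The vectors $\nu_i$ are fixed and may be zero, and the $h_i$ are affine. We let $\gamma_0$ be the unit mass on $\mathbb R^0$.

**Lemma S2.** For any moving polyhedron there is a finite set such that $\gamma_d\{P(y)\}\in\mathcal I_d(J)$ on every open interval $J$ avoiding that set.

*Proof.* We use induction on $d$. After cutting the line at finitely many points, each constraint with $\nu_i=0$ holds throughout $J$ or fails throughout $J$. This settles $d=0$. For $d\ge1$ it lets us assume that all $\nu_i$ are unit vectors.

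After further cuts, among constraints with the same normal, one offset is smallest throughout $J$, and we keep only that constraint. If $\nu_j=-\nu_i$, we may assume either that $h_i+h_j>0$ on $J$ or that $h_i+h_j\le0$ on $J$. In the second case the measure is zero.

In the remaining situation, regard the measure as a function of the offsets. By Fubini's theorem its partial derivative in $h_i$ is $\phi(h_i)\gamma_{d-1}(P_i)$, where

$$P_i=\{w\perp\nu_i:\ \nu_j^Tw\le h_j-h_i\nu_i^T\nu_j\ \text{ for all }j\ne i\}.$$

This derivative is continuous in the offsets, because each constraint either has a nonzero normal in $\nu_i^\perp$ or holds strictly. By the chain rule,

$$\frac d{dy}\gamma_d\{P(y)\}=\sum_{i:\,h_i'\ne0}h_i'\,\phi\{h_i(y)\}\,\gamma_{d-1}\{P_i(y)\}.$$

Each factor $\phi\{h_i(y)\}$ in this sum lies in $\mathcal G$, and each $P_i(y)$ is a moving polyhedron in dimension $d-1$. The induction hypothesis finishes the proof. ∎

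We now prove the theorem. Write $F=a_k+b_k^Tz$ on the cell $P_k$, and suppose that $b_1\ne0$. For $b_k\ne0$, put $t_k(y)=(y-a_k)/\|b_k\|$.

The divergence of $ze^{-\|z\|^2/2}$ is $(r-\|z\|^2)e^{-\|z\|^2/2}$. Apply the divergence theorem to $P_k\cap\{F\le y\}$. The outward normal component of $z$ equals $t_k(y)$ on the slice $P_k\cap\{F=y\}$, and equals a constant $h_\Gamma$ on each facet $\Gamma$ of $P_k$. For all but finitely many $y$, we obtain

$$\int_{P_k\cap\{F\le y\}}(r-\|z\|^2)\,d\gamma_r=t_k\phi(t_k)W_k(y)+\sum_\Gamma h_\Gamma\phi(h_\Gamma)W_{k\Gamma}(y).$$

Here $W_k$ and $W_{k\Gamma}$ are the $\gamma_{r-1}$-measures of the slice and of $\Gamma\cap\{a_k+b_k^Tz\le y\}$, each projected onto the parallel hyperplane through the origin. Both projected sets are moving polyhedra. Cells with $b_k=0$ contribute step functions of $y$.

Choose an open interval $J\subset F(P_1)$ avoiding all the exceptional points. On $J$ we have $W_1>0$. By (7) and Lemma S2,

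$$W_0+\sum_{k:\,b_k\ne0}t_k\phi(t_k)W_k=0\quad\text{on }J,\qquad W_0,W_k\in\mathcal I(J).$$

Each $t_k$ has positive slope, so $t_k^2$ modulo constants determines $t_k$. The constant 1 and the distinct functions $t_k\phi(t_k)$ therefore have distinct exponents and are linearly independent. Lemma S1 gives $\sum_{k:\,t_k=t_1}W_k=0$. This is impossible, since these $W_k$ are nonnegative and $W_1>0$. ∎

### S4. Proof of Theorem 4.2

**Lemma S3.** There are $\eta>0$ and $C$, depending only on $K,\alpha,\delta$, with the following property. Suppose that $\mathrm{dist}(b_k,V)\le\eta$ for all $k$. Then the final search, with at least $C(1+\dim V)$ fresh observations, is $\delta$-accurate with probability at least $0.95$.

*Proof.* For a unit vector $e\in\mathbb R^{p+1}$ and $0<s\le1/4$, we have $P(|e^T\tilde x|\le s)\le2s$. Indeed, $e^T\tilde x$ is normal, and either its standard deviation is at least $1/2$ or its mean exceeds $3/4$ in absolute value. In both cases its density on $[-s,s]$ is at most one.

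Suppose that $\theta$ is not $\delta$-accurate, so that some $\beta_k$ is farther than $\delta$ from every $\theta_l$. Take $s=\alpha/(4K)$. With probability at least $\alpha/2$, we have both $x\in\mathcal S_k$ and $|(\beta_k-\theta_l)^T\tilde x|\ge s\delta$ for all $l$. Hence

$$R(\theta)\ge R_0:=(\alpha/2)\{\alpha\delta/(4K)\}^{2K}.$$

On the other hand, the net supplies a list with $\|\theta_k-\beta_k\|\le2\eta$ for all $k$. Hölder's inequality on each subgroup gives $R(\theta)\le C_K\eta^2$ for this list. Choose $\eta\le1$ so that $C_K\eta^2<R_0/2$.

The net can be chosen so that there are at most $(3/\eta)^{K(1+\dim V)}$ lists. The observable variable in (8) has variance bounded in terms of $K$. A median of means from $n_1$ observations thus has error above $R_0/4$ with probability at most $2e^{-cn_1}$, where $c=c(K,\alpha,\delta)$. By a union bound, all errors are at most $R_0/4$ with probability $0.95$. The minimizer then has $R(\theta)<R_0$, so it is $\delta$-accurate. ∎

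For planar boundaries, let $H$ be the span of the slopes and the boundary normals, so that $\dim H\le K+N$. Write $\Pi_V$ for the orthogonal projection onto $V$.

**Lemma S4.** There is $\tau=\tau(K,N,\alpha,\eta)\in(0,1/2]$ with the following property. Suppose that the boundaries are planar and that $\mathrm{dist}(b_k,V)\ge\eta$ for some $k$. Then there are a unit vector $w\in H$, a number $|\omega|\le1$, and $\xi\in V$ with $\|\xi\|\le1$, such that

$$|u^TG_\psi u|\ge5\tau,\qquad u=w-\Pi_Vw,$$

where $\psi$ is the cosine or the sine of $\omega y+\xi^Tx$.

*Proof.* Let the columns of $O$ be an orthonormal basis of $H$. Put

$$A=O^T\Pi_Vx,\qquad B=O^T(I-\Pi_V)x,\qquad\Sigma=O^T(I-\Pi_V)O.$$

Then $A$ and $B$ are independent Gaussian vectors with covariances $I-\Sigma$ and $\Sigma$. Also $f(x)=F(A+B)$, where $F$ has $N$ planar boundaries and slopes $\tilde b_k=O^Tb_k$. These slopes satisfy $\tilde b_k^T\Sigma\tilde b_k=\mathrm{dist}(b_k,V)^2$. Define

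$$\Xi(\omega,\zeta)=E\big[e^{\mathrm i\omega F(A+B)+\mathrm i\zeta^TA}(BB^T-\Sigma)\big],\qquad\Xi^*=\max_{|\omega|\le1,\ \|\zeta\|\le1}\|\Xi(\omega,\zeta)\|.$$

*Compactness.* There are finitely many choices for $\dim H$ and for the map from sign patterns to subgroups. The remaining parameters are:

- the $N$ affine boundary functions, normalized to have unit coefficient vectors;
- the $K$ regression coefficient vectors, which lie in the unit ball;
- the matrix $0\preceq\Sigma\preceq I$.

They range over a compact set that does not depend on $p$.

Realize $A=(I-\Sigma)^{1/2}g$ and $B=\Sigma^{1/2}g'$ with fixed independent standard Gaussian vectors $g,g'$. Along a convergent parameter sequence, $F(A+B)$ and the subgroup label converge almost surely, because each limiting boundary function is almost surely nonzero. So the subgroup probabilities and each $\Xi(\omega,\zeta)$ are continuous in the parameters, and $\Xi^*$ is lower semicontinuous. The conditions $P(\mathcal S_k)\ge\alpha$ and $\max_k\tilde b_k^T\Sigma\tilde b_k\ge\eta^2$ define a compact subset.

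*Positivity.* Suppose that $\Xi^*=0$ at a point of this subset. Since $F$ grows at most linearly, $\Xi$ is entire, so it vanishes identically. Uniqueness of Fourier transforms gives $E(BB^T-\Sigma\mid A,F)=0$.

Write $B=\Sigma_1z$, where $\Sigma_1$ has full column rank $r\ge1$ and $z\sim N(0,I_r)$. Then $E(\|z\|^2-r\mid A,F)=0$. For almost every value $a$ of $A$, the function $z\mapsto F(a+\Sigma_1z)$ thus satisfies (7), first for rational $y$ and then for all $y$ by right continuity. By Theorem 4.1 it is constant on each cell.

However, some subgroup has slope $\Sigma_1^T\tilde b_k\ne0$. This subgroup has positive conditional probability for a set of values $a$ of positive probability, which is a contradiction.

*Conclusion.* It follows that $\Xi^*\ge c>0$ on the whole compact subset. At a maximizing $(\omega,\zeta)$, the real or imaginary part of $e^T\Xi e$ has absolute value at least $c/2$ for some real unit vector $e$. Replacing $F(A+B)$ by $y$ multiplies $\Xi$ by $e^{-\sigma^2\omega^2/2}\ge1/2$. Take $w=Oe$, $\xi=\Pi_VO\zeta$, and $\tau=\min(c/20,1/2)$. ∎

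Part (ii) of the theorem is Lemma S3 with $V=\mathbb R^p$. We prove part (i).

The cap in Step 3 bounds $\dim V$, and hence the number of matrices computed, by a constant independent of $p$. This gives the operation count.

For a unit vector $e$, the variable $\psi\,\{(e^Tx)^2-1\}$ is subexponential with an absolute constant. Bernstein's inequality and a $1/4$-net of the sphere (Vershynin 2018, secs. 2.8 and 4.4) give, for a fresh batch of size $n_1$,

$$P(\|\hat G_\psi-G_\psi\|>\tau)\le2\cdot9^pe^{-cn_1\tau^2}.$$

So for $n\ge Cp$, all the matrix errors are at most $\tau$ with probability $0.95$. We work on this event.

For symmetric $S$ we have $\mathrm{var}(x^TSx)=2\|S\|_F^2$. Therefore

$$\|G_\psi\|_F\le\sqrt2,\qquad\|G_\psi-G_{\psi'}\|\le\sqrt2\,\{E(\psi-\psi')^2\}^{1/2}. \tag{12}$$

By Weyl's inequality, $\hat G_\psi$ has at most $2/\tau^2$ eigenvalues of absolute value at least $2\tau$, so the cap discards nothing. Also $\|\hat G_\psi\|\le2$.

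Suppose that a round starts with $\mathrm{dist}(b_k,V)>\eta$ for some $k$, and ends with the subspace $V'$. Take $w,u,\psi$ from Lemma S4. Since $Ey^2\le K+1$, inequality (12) shows that moving to the nearest net point changes $G_\psi$ by at most $\tau$. At that net point,

$$3\tau\le|u^T\hat G_\psi u|\le2\|\Pi_{V'}u\|^2+2\tau.$$

Hence $w^T(\Pi_{V'}-\Pi_V)w=\|\Pi_{V'}u\|^2\ge\tau/2$. Since $\Pi_{V'}-\Pi_V\succeq0$ and $w\in H$, the round increases $\mathrm{tr}(\Pi_H\Pi_V)$ by at least $\tau/2$.

This trace is at most $K+N$, so fewer than $t_{\max}$ such rounds occur. The final subspace is therefore within $\eta$ of every slope, and Lemma S3 completes the proof. ∎
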